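\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ga}{\gamma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{Im}

\title{The Exact Worst-Case Divergence of Optimal Data Partitions\\
for Distributed OLS Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much the averaged sketched OLS estimator of
Yang, Garner, Shafaei and Lan can gain from a good choice of data
partition. Its excess loss is an increasing affine function of a
divergence $D\ge d$ among the Gram matrices of $k$ subsets. We prove
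that every design in $d$ dimensions with leverage scores at most $\ell$
has an even partition with $D\le d(1-\ell)/(1-k\ell)$, provided
$k\ell\le\max\{1/3,\,1-2k^{-1/7}\}$. The bound has no error term and no
logarithmic factor. It is optimal for each such $k$ and $\ell$, because
on large Gaussian designs no even partition does asymptotically better.
Thus the formula known for Gaussian data is the exact worst case over
all designs, once the partition is chosen well. The partition is drawn
with probability proportional to the product of the subset Gram
determinants, and is analyzed with real stable polynomials.
\end{abstract}

\section{Introduction}

In distributed sketching for ordinary least squares (OLS), several
workers each solve a compressed regression problem and their solutions
are averaged \cite{BP}. Yang, Garner, Shafaei and Lan \cite{YGSL} make
the compression cheaper by giving each of $k$ workers only one subset of
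a partition of the data. They compute the resulting excess loss exactly.
It depends on the design through one number, a divergence $D$ among the
subsets. They take the partition as given, and observe that adding
workers tends to raise $D$.

This leaves open how much of the divergence is forced by the data and
how much is due to a poor partition. We answer the question in terms of
the largest leverage score $\ell$. When $k\ell$ is not too close to one,
the worst value of $D/d$ over all designs, each partitioned optimally,
is exactly $(1-\ell)/(1-k\ell)$. The range covered includes
$k\ell\le1/3$ for every $k$, and approaches the whole interval
$k\ell<1$ as $k$ grows. For $k\ell\ge1$ no finite bound exists. The
formula was known for Gaussian and similar random designs under a fixed
partition \cite{DS,YGSL}. For arbitrary designs, the best
dimension-free bounds we know of follow from the Kadison--Singer
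theorem and its refinements \cite{MSS,BCMS,LR,Bow}. They lose a constant
factor in $D-d$ and a constant factor in the number of workers. Our main
contribution is a partition that attains the formula on every design.

\section{Preliminaries}

We work in the fixed design setting of \cite{YGSL}. The design
$X=[x_1,\dots,x_n]^T\in\R^{n\times d}$ has rank $d$, and
$Y=X\alpha_*+E$, where $E$ has i.i.d.\ entries of mean zero and variance
$\sigma^2$. Write $L(\alpha)=\|X\alpha-Y\|^2$ and let $\hat\alpha_*$ be
its minimizer. The norm $\|\cdot\|$ is Euclidean for vectors and
spectral for matrices, and $\preceq$ is the Loewner order.

Throughout, $k\ge2$ and $n=kp$. An \emph{even partition} is an ordered
partition $(P_1,\dots,P_k)$ of $[n]$ into sets of size $p$. Worker $j$
holds the rows $(X_j,Y_j)$ indexed by $P_j$ and an independent sketch
$S_j\in\R^{m\times p}$ with i.i.d.\ $N(0,1/m)$ entries. The estimator is
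\[
\bar\theta=\frac1k\sum_{j=1}^k
\arg\min_{\alpha}\|S_jX_j\alpha-S_jY_j\|^2 .
\]

\subsection{Divergence of an Optimal Partition}

Let $v_i=(X^TX)^{-1/2}x_i$, so that $\sum_iv_iv_i^T=I$. The leverage
score of point $i$ is $\ell_i=\|v_i\|^2$, and $\sum_i\ell_i=d$. With
$A_j=\sum_{i\in P_j}v_iv_i^T$, the divergence of \cite{YGSL} is
\begin{equation}\label{eq:D}
D=\frac1{k^2}\sum_{j,j'=1}^k\tr[(X_{j'}^TX_{j'})(X_j^TX_j)^{-1}]
=\frac1{k^2}\sum_{j=1}^k\tr A_j^{-1}.
\end{equation}
We set $D=\infty$ if some $A_j$ is singular. As shown in \cite{YGSL},
$D-d$ is the average Burg divergence between the subset Gram matrices.
The quantity we study is
\begin{equation}
W(k,\ell)=\sup_{X:\ \max_i\ell_i\le\ell}\ \
\min_{\text{even partitions}}\ \frac Dd ,
\end{equation}
where the supremum also runs over all $d$ and all multiples $n$ of $k$.

\subsection{Volume Sampling of Partitions}

A random even partition is \emph{volume sampled} if
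\begin{equation}\label{eq:vs}
\Pr(P_1,\dots,P_k)\ \propto\ \prod_{j=1}^k\det(X_j^TX_j).
\end{equation}
This law does not depend on the labels. It is defined as soon as one
even partition has all subsets of full rank. It extends volume sampling
of a single subset \cite{AB,DW} to a whole partition.

\section{Main Results}

Our starting point is the known formula for the excess loss.

\begin{theorem}[{\cite[Theorem 3.3]{YGSL}}]\label{thm:prior}
For an even partition with $D<\infty$ and $p\ge m>d+1$,
\[
B_\theta:=\E[L(\bar\theta)]-\E[L(\hat\alpha_*)]
=\frac{\sigma^2}{k}\frac{n-kd}{m-d-1}D+\sigma^2(D-d).
\]
\end{theorem}

If every worker instead sketches all $n$ rows, the excess loss is
$B_\beta=\frac{\sigma^2}{k}\frac{n-d}{m-d-1}d$ \cite{BP,YGSL}. By
Theorem \ref{thm:prior}, minimizing $B_\theta$ over partitions is the
same as minimizing $D$. Our main result is as follows.

\begin{theorem}\label{thm:upper}
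Suppose all leverage scores of $X$ are at most $\ell$, and
\begin{equation}\label{eq:range}
k\ell\le\max\{1/3,\ 1-2k^{-1/7}\}.
\end{equation}
Then the law \eqref{eq:vs} is defined, and under it
\begin{equation}\label{eq:main}
\E[D]\le\frac{1-\ell}{1-k\ell}\,d .
\end{equation}
In particular, some even partition has $D\le d(1-\ell)/(1-k\ell)$.
\end{theorem}

A standard concentration argument shows that no other rule for choosing
an even partition has a better guarantee.

\begin{theorem}\label{thm:lower}
Let $0<k\ell<1$ and $\e>0$. There is a design with leverage scores at
most $\ell$ on which every even partition has
$D\ge\big(\frac{1-\ell}{1-k\ell}-\e\big)d$.
\end{theorem}

We draw three consequences.
\begin{itemize}
\item[(i)] Under \eqref{eq:range},
\[
W(k,\ell)=\frac{1-\ell}{1-k\ell}.
\]
Since $W$ is nondecreasing in $\ell$, Theorem \ref{thm:lower} also gives
$W(k,\ell)=\infty$ for $k\ell\ge1$.

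\item[(ii)] Fix $C>1$. For all sufficiently small $\ell$, the largest
number of workers for which $D\le Cd$ can be guaranteed is exactly
$\lfloor(C-1+\ell)/(C\ell)\rfloor$. Indeed, every $k$ up to this value
has $1-k\ell\ge(1-\ell)/C$. If also $k\ell>1/3$, then
$2k^{-1/7}<2(3\ell)^{1/7}$, so \eqref{eq:range} holds for small $\ell$.
Larger $k$ are excluded by Theorem \ref{thm:lower}.

\item[(iii)] If all leverage scores equal $\ell=d/n$, \eqref{eq:range}
holds and $p\ge m>d+1$, then some even partition has
\[
B_\theta\le B_\beta+\sigma^2\frac{(k-1)d^2}{n-kd}.
\]
The part of the loss that depends on the sketch size is then no larger
than when every worker sketches all of the data, although each worker
reads only $n/k$ rows.
\end{itemize}

We now compare Theorem \ref{thm:upper} with earlier results. For
Gaussian rows and a fixed partition,
$\E[D]/d=\frac{n-d-1}{n-k(d+1)}$ \cite[Remark 3.4]{YGSL}, and the
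corresponding high-dimensional limit appears in Dobriban and Sheng
\cite{DS}. With $d/n\to\ell$, this limit is the ratio in
\eqref{eq:main}. For an arbitrary design, volume sampling finds
\emph{one} subset of size $p$ with
$\tr A_1^{-1}\le d\frac{n-d+1}{p-d+1}$ \cite{AB,DW}; see \cite{NST,LWZ}
for related results on A-optimal design. These results do not control
the rows that are left for the other workers.

Kadison--Singer theorems do control all subsets. For $k=2$ and
$\ell<1/4$, there is a possibly uneven partition with
$\|A_j-I/2\|\le\sqrt{2\ell(1-2\ell)}$ \cite{BCMS,LR}, which gives
$D/d\le(1-4\ell)^{-2}$. At $\ell=1/6$ this bound is $9$, whereas
$W(2,1/6)=5/4$. For $k$ a power of two, iterating
\cite[Theorem 1.5]{Bow} gives an even partition with
$\|kA_j-I\|=O(\sqrt{k\ell})$. Hence $D-d=O(k\ell d)$ when $k\ell$ is
below a small absolute constant. Halvings of this quality can now be
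found in polynomial time, up to constant factors \cite{EJ,Kat,JSS}.

A toy example shows that shuffling the rows cannot replace
\eqref{eq:vs}.

\begin{remark}\label{rem:toy}
Let $X$ consist of $q$ copies of each standard basis vector, where $q$
is a fixed multiple of $k$. All leverage scores equal $1/q$, and some
even partition has $D=d$. Yet a uniformly random even partition has
$D=\infty$ with probability tending to one as $d\to\infty$.
\end{remark}

Finally, volume sampling controls each direction separately, at a small
cost in the constant.

\begin{theorem}\label{thm:matrix}
Suppose all leverage scores are at most $\ell$, and put $\rho=k\ell$. In
each of the following cases the law \eqref{eq:vs} is defined, and
$\E[(X_j^TX_j)^{-1}]\preceq\kappa\,k\,(X^TX)^{-1}$ for every $j$:
\begin{enumerate}[label=(\alph*)]
\item $\rho<1/2$ and $\kappa=(1-\rho)/(1-2\rho)$;
\item $1/3<\rho\le1-2k^{-1/7}$ and
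$\kappa=\big(1+2k^{-1/2}(1-\rho)^{-3/2}\big)/(1-\rho)$.
\end{enumerate}
\end{theorem}

So averaging the unsketched local OLS estimators multiplies the variance
of every linear contrast by at most $\kappa$, relative to OLS on all of
the data.

Two questions are not settled here. We do not determine $W(k,\ell)$ when
$k\ell<1$ lies outside \eqref{eq:range}, and we do not claim that the
formula persists there. We also give no polynomial-time sampler for
\eqref{eq:vs}. The results identify the statistical limit of choosing
the partition, and leave open the cost of reaching it.

\section{Proof Sketches}

This section derives the theorems from claims that are proved in full in
the appendix. From now on, $\rho=k\ell$ and $\delta=1-\rho$.

\subsection{Theorems \ref{thm:upper} and \ref{thm:matrix}}

For $T\subseteq[n]$, assign each $i\in T$ independently and uniformly to
one of $k$ parts, and let $A_j(T)$ be the sum of $v_iv_i^T$ over part
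$j$. For a symmetric matrix $M$, define
\begin{equation}\label{eq:QG}
Q_T(M)=\E\prod_{j=1}^k\det(M+A_j(T)),\qquad
G_T(M)=\frac{\nabla Q_T(M)}{k\,Q_T(M)} .
\end{equation}
Call $M$ \emph{$T$-regular} if $M\succeq0$ and $Q_T(M)>0$. We use
$G_T(M)$ only for such $M$. Note that $G_\emptyset(M)=M^{-1}$. The
matrix of interest is $G:=G_{[n]}(0)$. Although \eqref{eq:QG} allows
uneven parts, the volume sampled even partition satisfies
(Claim \ref{cl:even})
\begin{equation}\label{eq:even}
\E[A_j^{-1}]\preceq G,\qquad\text{and so}\qquad \E[D]\le\tfrac1k\tr G .
\end{equation}

The first step bounds $G$ in the Loewner order. By real stability
(Claim \ref{cl:expand}),
\[
Q_T(M+sv_iv_i^T)=Q_T(M)\prod_{r=1}^k(1+s\ga_r),\qquad
\ga_1\ge\dots\ge\ga_k\ge0 .
\]
Let $\Gamma=\sum_r\ga_r$. Adding point $i$ to $T$ then acts on $G_T$
like adding $sv_iv_i^T$ to $M$, with $s$ between $1/(k+\Gamma)$ and
$1/(k+\Gamma-\ga_1)$ (Claim \ref{cl:step}). The relative gap between
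these two weights is
\begin{equation}\label{eq:omega}
\omega=\frac{\ga_1}{k+\Gamma-\ga_1}.
\end{equation}
Let $\omega_i$ be its value for $T=[n]\setminus\{i\}$ and $M=0$.

We start with a fractional weight on every point and replace the weights
by random assignments one at a time (Claim \ref{cl:induct}). Using only
upper bounds on $G_T$, this works for $\rho<1/2$ (Claim
\ref{cl:small}). It stops there because $\ga_1$ might carry all of
$\Gamma$. To exclude this, we prove a nearly matching \emph{lower} bound
on $G_T$ (Claim \ref{cl:below}). The two bounds together force $\omega$
to be small, and the induction reaches $\rho=1-2k^{-1/7}$ (Claim
\ref{cl:large}). Claims \ref{cl:small} and \ref{cl:large} show that $G$
and all $\omega_i$ are defined and that $G\preceq\kappa kI$. With
\eqref{eq:even}, this proves Theorem \ref{thm:matrix}. They also show
that under \eqref{eq:range},
\begin{equation}\label{eq:apriori}
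\omega_i\|G\|\le4k\delta\qquad\text{for all }i .
\end{equation}

The second step removes the error in $\kappa$ from the trace. A
leave-one-out identity and a completion of squares give
(Claim \ref{cl:trace})
\begin{equation}\label{eq:trace}
\tr G\le kd\,\frac{1-\ell}{1-k\ell}
-\sum_{i=1}^n\Big(1-\frac{\omega_i\|G\|}{4k\delta}\Big)\nu_i ,
\end{equation}
where $\nu_i\ge0$ measures the spread of the numbers $\ga_r$ of point
$i$. By \eqref{eq:apriori} the sum is nonnegative, and \eqref{eq:even}
proves Theorem \ref{thm:upper}.

Several ingredients come from earlier work. The polynomial $Q_T$ is a
form of the mixed characteristic polynomial of Marcus, Spielman and
Srivastava \cite{MSS}. Powers of a determinant are used in the same way
in \cite{LR}. The one-sided induction adapts the barrier method of
\cite{MSS} to the lower end of the spectrum. Writing a trace of an
inverse as a ratio of expected coefficients is standard in A-optimal
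design \cite{AB,NST,LWZ}. The fixed point in Claim \ref{cl:large} has
the form of a deterministic equivalent \cite{DS}, and the completion of
squares is modeled on the proof of the Gauss--Markov theorem. To our
knowledge, the two-sided induction and \eqref{eq:trace} are new.

\subsection{Theorem \ref{thm:lower}}

Take a Gaussian design with $d/n$ slightly below $\ell$. For a fixed
subset of size $p$, the trace $\tr A_j^{-1}$ falls below
$d\frac{n-d}{p-d}$ by a fixed multiple of $d$ with probability
$e^{-\Omega(d^2)}$. There are only $e^{O(d)}$ subsets, so a union bound
covers all even partitions. Appendix \ref{app:lower} gives the details.

\clearpage
\appendix

\section{Supporting Claims for Theorems \ref{thm:upper} and
\ref{thm:matrix}}

For every square matrix $B$ and vector $v$,
\begin{equation}\label{eq:rankone}
\det(B+svv^T)=\det B+s\,v^T\adj(B)v,\qquad
\adj(B+vv^T)v=\adj(B)v .
\end{equation}
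Both follow from the rank-one update formulas when $B$ and $B+vv^T$ are
invertible, and in general by continuity. The first identity shows that
for $M\succeq0$, the polynomial $s\mapsto Q_T(M+svv^T)$ has degree at
most $k$ and nonnegative coefficients. Averaging over the part that
receives a point $i\notin T$, it also gives
\begin{equation}\label{eq:rec}
Q_{T\cup\{i\}}(M)=\Big(1+\frac1k\partial_s\Big)
Q_T(M+sv_iv_i^T)\Big|_{s=0}.
\end{equation}
By symmetry among the parts, for $T$-regular $M$,
\begin{equation}\label{eq:adj}
Q_T(M)\,G_T(M)=\E\Big[\adj(M+A_1(T))\prod_{j\ge2}\det(M+A_j(T))\Big]
\succeq0 .
\end{equation}

A real polynomial is \emph{stable} if it does not vanish when all
variables have positive imaginary part. We use two standard facts
\cite{BB,Wag}. First, if $M$ is real symmetric and $B_i\succeq0$, then
$\det(M+\sum_iz_iB_i)$ is stable or identically zero. Second, the class
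of polynomials that are stable or identically zero is closed under
products, under $1+c\,\partial_{z_i}$ for real $c$, and under setting a
variable to a real number.

\begin{claim}\label{cl:even}
If $\rho<1$ and $0$ is $[n]$-regular, then the law \eqref{eq:vs} is
defined and \eqref{eq:even} holds.
\end{claim}

\begin{proof}
Note that $d=\sum_i\ell_i\le\rho p<p$. Fix $u\in\R^d$. For any
partition, even or not, put
\[
F=\prod_{j=1}^k\det A_j,\qquad
F_u=u^T\adj(A_1)u\prod_{j\ge2}\det A_j .
\]
Let $V_J$ have columns $v_i$, $i\in J$. By the Cauchy--Binet formula,
\[
\det A_j=\sum_{J\subseteq P_j,\ |J|=d}\det(V_J)^2,\qquad
u^T\adj(A_1)u=\sum_{J\subseteq P_1,\ |J|=d-1}\det[u,V_J]^2 .
\]
Thus $F$ and $F_u$ are fixed linear combinations of indicators of events
$\{J_j\subseteq P_j\text{ for all }j\}$. The sets $J_j$ are disjoint,
with sizes $(d,\dots,d)$ for $F$ and $(d-1,d,\dots,d)$ for $F_u$.

Under independent assignment, the two kinds of event have probabilities
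$k^{-kd}$ and $k^{-kd+1}$, and $\E F_u/\E F=u^TGu$ by \eqref{eq:adj}.
Under a uniformly random even partition, they have positive
probabilities $\pi$ and $\pi'$ that do not depend on the sets. Placing
the last point of $J_1$ after all the others shows that
$\pi/\pi'=(p-d+1)/(n-kd+1)$. Hence $\E_{\rm even}F>0$, and
\[
\frac{\E_{\rm even}F_u}{\E_{\rm even}F}
=\frac{n-kd+1}{k(p-d+1)}\,u^TGu\le u^TGu .
\]
The law \eqref{eq:vs} is proportional to $F$. Under it, the mean of
$u^TA_1^{-1}u$ is $\E_{\rm even}[F_u1_{\{F>0\}}]/\E_{\rm even}F$, which
is at most $u^TGu$ because $F_u\ge0$. Symmetry among the parts and
\eqref{eq:D} finish the proof.
\end{proof}

\begin{claim}\label{cl:expand}
Let $M$ be $T$-regular and $v\in\R^d$. There are numbers
$\ga_1\ge\dots\ge\ga_k\ge0$ and matrices $R_0,\dots,R_k\succeq0$ such
that, for all $s\ge0$,
\[
Q_T(M+svv^T)=Q_T(M)\prod_{r=1}^k(1+s\ga_r),\qquad
G_T(M+svv^T)=R_0+\sum_{r=1}^k\frac{R_r}{1+s\ga_r}.
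\]
Moreover $R_0v=0$ and $v^TR_rv=\ga_r/k$ for $r\ge1$.
\end{claim}

We call this the \emph{expansion at $(T,M,v)$}. Sums over $r$ run from
$1$ to $k$, and $\Gamma=\sum_r\ga_r$.

\begin{proof}
Fix $u\in\R^d$ and let $\Phi(s,y)=Q_T(M+svv^T+yuu^T)$. By
\eqref{eq:rec},
\[
\Phi(s,y)=\prod_{i\in T}\Big(1+\frac1k\partial_{z_i}\Big)
\det\Big(M+svv^T+yuu^T+\sum_{i\in T}z_iv_iv_i^T\Big)^k\Big|_{z=0}.
\]
Since $\Phi(0,0)>0$, both $\Phi$ and $f(s)=\Phi(s,0)$ are stable. So $f$
has only real roots. They are negative because $f$ has nonnegative
coefficients and $f(0)>0$. This gives the product formula.

Let $h(s)=\partial_y\Phi(s,0)/f(s)$. For $s\ge0$ it equals
$k\,u^TG_T(M+svv^T)u\ge0$. If $\im s>0$, the roots $y_b$ of
$y\mapsto\Phi(s,y)$ are nonzero and have $\im y_b\le0$. Hence
$h(s)=\sum_b(-1/y_b)$ has $\im h(s)\le0$. A real rational function with
this property has the form
\[
h(s)=c_0-c_\infty s+\sum_\lambda\frac{c_\lambda}{s-\lambda},
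\qquad c_\infty\ge0,\quad c_\lambda\ge0,
\]
as one sees from its leading term at each pole and at infinity. Here
$\lambda$ runs over the distinct roots of $f$. Since $h\ge0$ on
$[0,\infty)$, we get $c_\infty=0$ and $c_0\ge0$.

This holds for every $u$. So the partial fraction expansion of the
symmetric matrix $G_T(M+svv^T)$ consists of a constant term
$R_0\succeq0$ and one term $R^{(\ga)}/(1+s\ga)$, with
$R^{(\ga)}\succeq0$, for each distinct positive value $\ga$ among the
$\ga_r$. Divide $R^{(\ga)}$ equally among the indices with $\ga_r=\ga$,
and put $R_r=0$ when $\ga_r=0$. Finally,
\begin{equation}\label{eq:logder}
k\,v^TG_T(M+svv^T)v=\frac{f'(s)}{f(s)}=\sum_r\frac{\ga_r}{1+s\ga_r}.
\end{equation}
Comparing terms gives $v^TR_rv=\ga_r/k$ and $v^TR_0v=0$. The latter
implies $R_0v=0$.
\end{proof}

\begin{claim}\label{cl:step}
Let $M$ be $T$-regular and $i\notin T$. In terms of the expansion at
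$(T,M,v_i)$,
\begin{equation}\label{eq:step}
Q_{T\cup\{i\}}(M)=\frac{k+\Gamma}{k}Q_T(M),\qquad
G_{T\cup\{i\}}(M)=R_0+\sum_r\frac{k+\Gamma-\ga_r}{k+\Gamma}R_r .
\end{equation}
Consequently $M$ is $(T\cup\{i\})$-regular, and
\begin{enumerate}[label=(\alph*)]
\item $G_{T\cup\{i\}}(M)\preceq G_T(M+sv_iv_i^T)$ if
$0\le s\le1/(k+\Gamma)$;
\item $G_{T\cup\{i\}}(M)\succeq G_T(M+sv_iv_i^T)$ if
$s\ge1/(k+\Gamma-\ga_1)$.
\end{enumerate}
\end{claim}

\begin{proof}
The first identity is \eqref{eq:rec}. Write $K(s)=G_T(M+sv_iv_i^T)$.
Taking the gradient of \eqref{eq:rec} in $M$ gives
\[
Q_{T\cup\{i\}}(M)\,G_{T\cup\{i\}}(M)
=Q_T(M)\Big[\frac{k+\Gamma}{k}K(0)+\frac1kK'(0)\Big].
\]
Since $K'(0)=-\sum_r\ga_rR_r$, the second identity follows. The
coefficient of $R_r$ in it equals $1/(1+s_r\ga_r)$, where
$s_r=1/(k+\Gamma-\ga_r)$. Every $s_r$ lies between $1/(k+\Gamma)$ and
$1/(k+\Gamma-\ga_1)$. Comparing coefficients with those of $K(s)$ proves
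(a) and (b).
\end{proof}

Given weights $t_1,\dots,t_n>0$, put
\[
M_T=\sum_{i\notin T}t_iv_iv_i^T,\qquad U=M_\emptyset^{-1}.
\]
Call $T$ \emph{good} if $M_T$ is $T$-regular and $G_T(M_T)\preceq U$.
The empty set is good. If $[n]$ is good, then $G$ is defined and
$G\preceq U$.

\begin{claim}\label{cl:induct}
Let $T$ be good, let $i\notin T$, and suppose $kt_iv_i^TUv_i<1$. Then
$M_{T\cup\{i\}}$ is $T$-regular, and the expansion at
$(T,M_{T\cup\{i\}},v_i)$ satisfies
\begin{equation}\label{eq:barrier}
\sum_r\frac{t_i\ga_r}{1+t_i\ga_r}\le kt_i\,v_i^TUv_i .
\end{equation}
If also $t_i(k+\Gamma)\le1$, then $T\cup\{i\}$ is good.
\end{claim}

\begin{proof}
Let $f(s)=Q_T(M_{T\cup\{i\}}+sv_iv_i^T)$. Then $f(t_i)=Q_T(M_T)>0$ and
\[
\frac{t_if'(t_i)}{f(t_i)}=kt_i\,v_i^TG_T(M_T)v_i
\le kt_i\,v_i^TUv_i<1 .
\]
A polynomial with nonnegative coefficients and no constant term has
$sf'(s)\ge f(s)$ for $s\ge0$. Hence $f(0)>0$. Now \eqref{eq:logder}
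gives \eqref{eq:barrier}, and Claim \ref{cl:step}(a) gives the last
assertion.
\end{proof}

When $T=[n]\setminus\{i\}$ we have $M_{T\cup\{i\}}=0$, so the expansion
in Claim \ref{cl:induct} is the one that defines $\omega_i$.

\begin{claim}\label{cl:small}
If $\rho<1/2$, then $0$ is $([n]\setminus\{i\})$-regular for every $i$,
and
\[
G\preceq\frac{k(1-\rho)}{1-2\rho}I,\qquad
\omega_i\le\frac{\rho}{1-2\rho}.
\]
In particular, \eqref{eq:apriori} holds if $\rho\le1/3$.
\end{claim}

\begin{proof}
Take all weights equal to $t=\frac{1-2\rho}{k(1-\rho)}$. Then $U=I/t$
and $kt\,v_i^TUv_i\le\rho$. Let $T$ be good and $i\notin T$. Each term
of \eqref{eq:barrier} is at most $\rho$, so $1+t\ga_r\le1/(1-\rho)$.
Using \eqref{eq:barrier} again gives $t\Gamma\le\rho/(1-\rho)$, and thus
$t(k+\Gamma)\le1$. By induction all sets are good. Also
$\omega\le\Gamma/k\le\rho/(1-2\rho)$ in every step. If $\rho\le1/3$,
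then $\omega_i\|G\|\le2k\le4k\delta$.
\end{proof}

For the next two claims, assume $1/3<\rho\le1-2k^{-1/7}$, and put
\[
\e=(k\delta)^{-1/2},\qquad a=2\e/\delta .
\]
Since $k\delta^7\ge128$ and $\delta<2/3$,
\begin{equation}\label{eq:consts}
a\le\delta^2/5,\qquad a\le2\delta/15,\qquad a<0.09,\qquad \e<0.03 .
\end{equation}
Let $\psi(g)=\frac{1}{k(1+(1-2\e)g)}$. Call a triple $(T,M,Z)$
\emph{feasible} if $M\succeq0$, $0\prec Z\preceq(k/\delta)I$, and
\begin{equation}\label{eq:feasible}
M+\sum_{i\in T}\psi(v_i^TZv_i)\,v_iv_i^T\preceq Z^{-1}.
\end{equation}

\begin{claim}\label{cl:below}
Let $(T,M,Z)$ be feasible and let $M$ be $T$-regular. Then:
\begin{enumerate}[label=(\alph*)]
\item $G_T(M)\succeq Z$.
\item For $v\ne0$, put $g=v^TZv$ and $s=1/(\e kg)$. The expansion at
$(T,M,v)$ satisfies
\[
\sum_r\frac{\ga_r}{1+s\ga_r}\ge(1-\e)kg,\qquad
\Gamma-\ga_1\ge(1-2\e)kg .
\]
\end{enumerate}
\end{claim}

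\begin{proof}
We first show that for any feasible $(T,M,Z)$ and $\eta>0$,
\begin{equation}\label{eq:perturb}
0\preceq N\preceq\eta\delta Z^{-1}\quad\Longrightarrow\quad
\Big(T,\ M+N,\ \frac{Z}{1+\eta}\Big)\text{ is feasible.}
\end{equation}
Let $g_i=v_i^TZv_i$ and $c=1-2\e$. Since $g_i\le\rho/\delta$, we have
$cg_i/(1+cg_i)\le\rho$, and therefore
\[
\frac{\psi(g_i/(1+\eta))}{\psi(g_i)}
=1+\frac{\eta cg_i}{1+\eta+cg_i}\le1+\eta\rho .
\]
As $M\succeq0$, the left side of \eqref{eq:feasible} for the new triple
is at most $(1+\eta\rho)Z^{-1}+\eta\delta Z^{-1}=(1+\eta)Z^{-1}$. This
proves \eqref{eq:perturb}.

We now use induction on $|T|$, for all $M$ and $Z$ at once. For
$T=\emptyset$, (a) says that $0\prec M\preceq Z^{-1}$ implies
$M^{-1}\succeq Z$.

\emph{Part (a) for $T$ implies part (b) for $T$.} We have
$vv^T\preceq gZ^{-1}$ and $sg=1/(\e k)=\e\delta$. So \eqref{eq:perturb}
applies with $N=svv^T$ and $\eta=\e$, and (a) gives
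$G_T(M+svv^T)\succeq Z/(1+\e)\succeq(1-\e)Z$. By \eqref{eq:logder}, this
yields the first inequality of (b). The term $r=1$ of its sum is at most
$1/s=\e kg$, and each other term is at most $\ga_r$. This yields the
second inequality.

\emph{Both parts for $T$ imply part (a) for $T\cup\{i\}$.} Let
$(T\cup\{i\},M,Z)$ be feasible, and suppose first that $M\succ0$. Then
$(T,M,Z)$ is feasible and $M$ is $T$-regular. By (b), the expansion at
$(T,M,v_i)$ has $\psi(g_i)\ge1/(k+\Gamma-\ga_1)$. This also holds if
$v_i=0$, when both sides equal $1/k$. The triple
$(T,M+\psi(g_i)v_iv_i^T,Z)$ is feasible, so Claim \ref{cl:step}(b) and
part (a) for $T$ give
\[
G_{T\cup\{i\}}(M)\succeq G_T\big(M+\psi(g_i)v_iv_i^T\big)\succeq Z .
\]
If $M$ is only $(T\cup\{i\})$-regular, apply this to
$M+\eta\delta Z^{-1}$ and $Z/(1+\eta)$, as \eqref{eq:perturb} permits.
Then let $\eta\to0$, using continuity of $G_{T\cup\{i\}}$ at $M$.
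\end{proof}

\begin{claim}\label{cl:large}
If $1/3<\rho\le1-2k^{-1/7}$, then $0$ is $([n]\setminus\{i\})$-regular
for every $i$, and
\[
G\preceq\frac{(1+a)k}{\delta}I,\qquad\omega_i\le3a .
\]
In particular, \eqref{eq:apriori} holds.
\end{claim}

\begin{proof}
\textbf{Choice of weights.} On the compact convex set
$\{kI\preceq H\preceq(k/\delta)I\}$ we have
$1\le1+v_i^THv_i\le1/\delta$. So the continuous map
$H\mapsto\big(\sum_i\frac{v_iv_i^T}{k(1+v_i^THv_i)}\big)^{-1}$ sends
this set to itself. By Brouwer's theorem, the set contains a matrix $H$
with
\begin{equation}\label{eq:H}
H^{-1}=\sum_i\frac{v_iv_i^T}{k(1+h_i)},\qquad
h_i=v_i^THv_i\le\frac\rho\delta .
\end{equation}
Take $t_i=\frac{1}{k(1+a)(1+h_i)}$. Then $U=(1+a)H$ and
$kt_iv_i^TUv_i=h_i/(1+h_i)<1$.

Let $b=a\rho=a-2\e$ and $Z=(1-b)H$. Since $b=2\e\rho/\delta\ge2\e h_i$,
\[
1+(1-2\e)(1-b)h_i\ge(1-b)(1+h_i).
\]
Thus both $\psi(v_i^TZv_i)$ and $t_i$ are at most
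$\frac{1}{k(1-b)(1+h_i)}$. By \eqref{eq:H}, the triple
$(T,M_{T\cup\{i\}},Z)$ is feasible for all $T$ and all $i\notin T$.

\medskip\noindent
\textbf{Induction step.} Let $T$ be good and $i\notin T$. By Claim
\ref{cl:induct}, the expansion at $(T,M_{T\cup\{i\}},v_i)$ exists. We
show that $t_i(k+\Gamma)\le1$ and $\omega\le3a$. Both are trivial if
$v_i=0$, since then $\Gamma=0$. Otherwise write $t=t_i$, $h=h_i$ and
$\xi_r=t\ga_r$, and note that $kth\le1$.

Apply Claim \ref{cl:below}(b) with $g=(1-b)h$. Here
$s/t=1/(\e ktg)\ge1/\e$, and $(1-\e)(1-b)\ge1-a+\e$. Together with
\eqref{eq:barrier}, this gives
\begin{equation}\label{eq:twosided}
\sum_r\frac{\xi_r}{1+\xi_r}\le(1+a)kth,\qquad
\sum_r\frac{\e\xi_r}{\e+\xi_r}\ge(1-a+\e)kth .
\end{equation}
Subtracting,
\begin{equation}\label{eq:diff}
\sum_r\Big(\frac{\xi_r}{1+\xi_r}-\frac{\e\xi_r}{\e+\xi_r}\Big)
=\sum_r\frac{(1-\e)\xi_r^2}{(1+\xi_r)(\e+\xi_r)}\le2a-\e .
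\end{equation}
All terms are nonnegative. The term $r=1$ gives
$\xi_1/(1+\xi_1)\le2a$, that is, $\xi_1\le2a/(1-2a)$. Hence
$\e+\xi_r\le(2a+\e)/(1-2a)$ for all $r$, and \eqref{eq:diff} gives
\begin{equation}\label{eq:quadratic}
\sum_r\frac{\xi_r^2}{1+\xi_r}\le\frac{4a^2}{(1-2a)(1-\e)}
\le\frac{6a^2}{1+a}\le\frac{a\delta}{1+a}.
\end{equation}
The last two steps use \eqref{eq:consts}. Now write
$\xi=\frac{\xi}{1+\xi}+\frac{\xi^2}{1+\xi}$. By \eqref{eq:twosided},
\eqref{eq:quadratic} and $1+h\le1/\delta$,
\[
t(k+\Gamma)\le\frac{1+(1+a)h}{(1+a)(1+h)}+\frac{a\delta}{1+a}
=1-\frac{a}{1+a}\Big(\frac1{1+h}-\delta\Big)\le1 .
\]
Claim \ref{cl:below}(b) also gives
$\Gamma-\ga_1\ge(1-2\e)(1-b)kh\ge(1-a)kh$. Therefore
$t(k+\Gamma-\ga_1)\ge(1-a)/(1+a)$, and
\[
\omega\le\frac{2a(1+a)}{(1-2a)(1-a)}\le3a .
\]

\medskip\noindent
\textbf{Conclusion.} By Claim \ref{cl:induct} and induction, all sets
are good. So $G\preceq(1+a)H\preceq(1+a)(k/\delta)I$. The step with
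$T=[n]\setminus\{i\}$ gives the regularity of $0$ and $\omega_i\le3a$.
Finally, $\omega_i\|G\|\le3a(1+a)k/\delta\le k\delta$ by
\eqref{eq:consts}.
\end{proof}

The last claim does not use the assumption $1/3<\rho\le1-2k^{-1/7}$.

\begin{claim}\label{cl:trace}
Suppose $\rho<1$ and $0$ is $([n]\setminus\{i\})$-regular for every $i$.
Let $\ga_{ir}$, $R_{ir}$, $\Gamma_i$ come from the expansion at
$([n]\setminus\{i\},0,v_i)$, and put
\[
\mu_i=\frac{\Gamma_i}{k},\qquad
\nu_i=\frac{\sum_r(\ga_{ir}-\mu_i)^2}{k(k+\Gamma_i)} .
\]
Then \eqref{eq:trace} holds.
\end{claim}

\begin{proof}
Define $c_i=k+(k-1)\mu_i$ and
\[
w_i=\frac{1}{k+\Gamma_i}\sum_rR_{ir}v_i,\qquad
e_i=\frac{1}{k+\Gamma_i}\sum_r(\ga_{ir}-\mu_i)R_{ir}v_i,\qquad
\tau_i=\frac{\mu_i}{k(1+\mu_i)} .
\]
From \eqref{eq:step}, $R_{i0}v_i=0$ and $v_i^TR_{ir}v_i=\ga_{ir}/k$, we
get
\begin{equation}\label{eq:local}
Gv_i=c_iw_i-e_i,\qquad v_i^Tw_i=\tau_i,\qquad v_i^Te_i=\nu_i .
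\end{equation}

\medskip\noindent
\textbf{A leave-one-out identity.} By \eqref{eq:rankone}, every
partition satisfies
\[
\det(A_1)I=\adj(A_1)A_1
=\sum_{i\in P_1}\adj(A_1-v_iv_i^T)\,v_iv_i^T .
\]
Multiply by $\prod_{j\ge2}\det A_j$ and average over independent
assignments. Point $i$ lies in $P_1$ with probability $1/k$,
independently of the other points. So \eqref{eq:adj} gives
\[
Q_{[n]}(0)\,I=\frac1k\sum_iQ_{[n]\setminus\{i\}}(0)\,
G_{[n]\setminus\{i\}}(0)\,v_iv_i^T .
\]
Dividing by $Q_{[n]}(0)$ and using \eqref{eq:step}, we obtain
\begin{equation}\label{eq:loop}
\sum_iw_iv_i^T=I=\sum_iv_iv_i^T,\qquad\text{and hence}\qquad
\sum_i\tau_i=d=\sum_i\ell_i .
\end{equation}
In particular, by \eqref{eq:local},
\begin{equation}\label{eq:trG}
\tr G=\sum_iv_i^TGv_i=kd+(k-1)\sum_i\mu_i\tau_i-\sum_i\nu_i .
\end{equation}

\medskip\noindent
\textbf{Completing the square.} By \eqref{eq:loop},
$\sum_i(w_i-v_i)^TGv_i=0$. Substitute
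$Gv_i=c_iv_i+c_i(w_i-v_i)-e_i$. Since $c_i\ge k$,
\[
\sum_ic_i(\tau_i-\ell_i)
=\sum_i\Big[(w_i-v_i)^Te_i-c_i\|w_i-v_i\|^2\Big]
\le\frac1{4k}\sum_i\|e_i\|^2 .
\]
We bound the left side from below, using in turn
$\sum_i(\tau_i-\ell_i)=0$, $\ell_i\le\ell$ and
$\mu_i=k\tau_i(1+\mu_i)$:
\[
\sum_ic_i(\tau_i-\ell_i)=(k-1)\sum_i\mu_i(\tau_i-\ell_i)
\ge(k-1)\sum_i\mu_i(\tau_i-\ell)
=(k-1)\Big(\delta\sum_i\mu_i\tau_i-\rho d\Big).
\]
Inserting these two bounds into \eqref{eq:trG} gives
\begin{equation}\label{eq:almost}
\tr G\le kd+\frac{(k-1)\rho d}{\delta}
+\sum_i\Big(\frac{\|e_i\|^2}{4k\delta}-\nu_i\Big).
\end{equation}
The first two terms add up to $kd(1-\ell)/(1-k\ell)$.

\medskip\noindent
\textbf{Bounding $e_i$.} Fix $i$ and drop it from the notation. Let
$q_r=(k+\Gamma-\ga_r)/(k+\Gamma)>0$, so that
$\sum_rq_rR_r\preceq G$ by \eqref{eq:step}. For a unit vector $u$, we
have $(u^TR_rv)^2\le(u^TR_ru)\,\ga_r/k$. By the Cauchy--Schwarz
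inequality,
\[
(u^Te)^2\le\Big(\sum_rq_r\,u^TR_ru\Big)
\sum_r\frac{(\ga_r-\mu)^2\ga_r}{k(k+\Gamma)^2q_r}
\le\|G\|\sum_r\frac{(\ga_r-\mu)^2}{k(k+\Gamma)}\cdot
\frac{\ga_r}{k+\Gamma-\ga_r}.
\]
The last factor is at most $\omega$ by \eqref{eq:omega}. Hence
$\|e_i\|^2\le\omega_i\|G\|\,\nu_i$, and \eqref{eq:almost} gives
\eqref{eq:trace}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use three standard facts. Here $\zeta$ is a standard Gaussian vector
and $x>0$.
\begin{enumerate}[label=(G\arabic*)]
\item If $\phi$ is $\Lambda$-Lipschitz, then
$\Pr(\phi(\zeta)\le\E\phi(\zeta)-x)\le e^{-x^2/(2\Lambda^2)}$
\cite[Theorem 5.6]{BLM}.
\item If $b_r\ge0$, then
$\Pr(\sum_rb_r\zeta_r^2\le\sum_rb_r-x)\le\exp(-x^2/(4\sum_rb_r^2))$
\cite[Lemma 1]{LM}.
\item If $B\in\R^{p\times d}$ has i.i.d.\ $N(0,1)$ entries and $p>d+3$,
then \cite{vR}
\[
\E\tr(B^TB)^{-1}=\frac{d}{p-d-1},\qquad
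\E\tr(B^TB)^{-2}=\frac{d(p-1)}{(p-d)(p-d-1)(p-d-3)} .
\]
\end{enumerate}

\begin{proof}
Fix $0<\lambda<\ell$ and $\eta>0$. Let $p=\lceil d/(k\lambda)\rceil$ and
$n=kp$, let $X$ have i.i.d.\ $N(0,1)$ entries, and let $d\to\infty$.
Then $d/n\to\lambda$ and $d/p\to k\lambda<1$. The constants $C_1,C_2$
below depend only on $k$ and $\lambda$.

By rotation invariance, each leverage score is distributed as
$\chi^2_d/(\chi^2_d+\chi^2_{n-d})$ with independent chi-squared
variables. It exceeds $\ell$ with probability $e^{-\Omega(d)}$. So all
leverage scores are at most $\ell$ with probability tending to one.

Fix $P\subseteq[n]$ with $|P|=p$. Let $B$ consist of the rows in $P$ and
$B'$ of the other rows, and put $K=(B^TB+\eta dI)^{-1}$. Since
$K\succeq(B^TB)^{-1}-\eta d(B^TB)^{-2}$, (G3) gives
$\E\tr K\ge\frac{d}{p-d}-C_1\eta$ for large $d$. The gradient of $\tr K$
in $B$ is $-2BK^2$, whose Frobenius norm is at most
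$2\sqrt d\,(\eta d)^{-3/2}$. By (G1), except with probability
$e^{-\eta^5d^2/8}$,
\[
\tr K\ge\frac{d}{p-d}-(C_1+1)\eta .
\]
Given $B$, the variable $\tr(B'KB'^T)$ is a weighted sum of $(n-p)d$
independent squared standard Gaussians. The weights are at most
$1/(\eta d)$ and add up to $(n-p)\tr K$. By (G2), except with
probability $e^{-\eta^4d^3/(4n)}$,
\[
\tr(B'KB'^T)\ge(n-p)\tr K-\eta d .
\]
When both bounds hold,
\[
\tr[X^TX(B^TB)^{-1}]\ge d+\tr(B'KB'^T)
\ge d\,\frac{n-d}{p-d}-C_2\eta d .
\]
The failure probability is $e^{-\Omega(d^2)}$, and there are at most
$2^n=e^{O(d)}$ sets $P$. So with probability tending to one the last
bound holds for all of them. By \eqref{eq:D}, every even partition then
has
\[
\frac Dd\ge\frac{n-d}{n-kd}-\frac{C_2\eta}{k}
=\frac{1-\lambda}{1-k\lambda}-\frac{C_2\eta}{k}-o(1).
\]
Choose $\lambda$ close to $\ell$, then $\eta$ small, and then $d$ large.
\end{proof}

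\section{Proof of Remark \ref{rem:toy}}

\begin{proof}
Giving each worker $q/k$ copies of each basis vector makes $A_j=I/k$,
so $D=d$. In a uniformly random even partition, a given set of $r$
points avoids $P_1$ with probability
$\prod_{b=0}^{r-1}\frac{n-p-b}{n-b}$, which tends to $(1-1/k)^r$ as
$d\to\infty$. Apply this with $r=q$ and $r=2q$. The fraction of basis
vectors with no copy in $P_1$ then has mean tending to $(1-1/k)^q>0$ and
variance tending to zero. By Chebyshev's inequality, $A_1$ is singular
with probability tending to one.
\end{proof}

\end{document}
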